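\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Robust Escapes from Arrow's Impossibility Theorem Through Combinatorial Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which domains of preference profiles escape Arrow's theorem? We study the escapes that are \emph{robust}: the social welfare function must keep satisfying unanimity and independence when any two voters depart arbitrarily from a profile of the domain. Preferences are strict, and there are at least three voters and three alternatives. Our main theorem covers every domain, Cartesian or not, that is closed under permuting voters, connected, and indecomposable (unanimity allows no set of alternatives to be imposed above the rest). On such a domain, a robust social welfare function is dictatorial or can be converted into an \emph{anonymous} one, which is a quota rule if the original is monotone. So, up to a margin of two voters, the domain escapes Arrow's theorem exactly when a rule that only counts votes works on it. For open, connected, indecomposable sets of vote shares, this yields an exact dichotomy for large electorates. The proof replaces the ultrafilter of decisive coalitions by a permutation-invariant median on a simply connected complex. We also show that an indecomposable set of admissible rankings escapes robustly in large electorates if and only if it is peak-pit, and that single-peaked preferences on $m$ alternatives tolerate $k\ge2$ unrestricted voters out of $n$ if and only if $n>(2m-4)k$. Finally, we prove counterparts of both characterizations for the Gibbard--Satterthwaite theorem.
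\end{abstract}

\section{Introduction}

Arrow's theorem \cite{Arrow} rules out non-dictatorial social welfare functions (SWFs) that satisfy unanimity and independence on all preference profiles. On smaller domains such functions may exist, with Black's single-peaked preferences \cite{Black} as the standard example. The domains that escape have been characterized when they are Cartesian products \cite{KalaiMuller,BlairMuller}. However, many natural assumptions about an electorate are not of this form. To say that most voters are single-peaked, or that disagreement is limited, is to restrict the distribution of the preferences, and no individual ranking is excluded.

Baryshnikov \cite{Baryshnikov} represents profiles and rankings by simplicial complexes. Rajsbaum and Ravent\'os-Pujol \cite{RR} apply this representation to domain restrictions with two voters and three alternatives. Lara, Rajsbaum and Ravent\'os-Pujol \cite{LRR} reach any number of voters and alternatives by working in the $2$-skeleton. They give conditions on a possibly non-Cartesian domain under which the almost-decisive coalitions form an ultrafilter, so that there is a dictator. They ask whether the $2$-skeleton can also deliver characterizations, and they propose to treat the Gibbard--Satterthwaite theorem by similar means.

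We obtain such characterizations under two requirements. First, the domain is \emph{symmetric}: it does not depend on the names of the voters. Second, the escape is \emph{robust}: the SWF must still work if our assumption about the electorate is wrong about two voters.

The SWF itself need not treat the voters alike, and this is the difficulty. It consists of one Boolean function of $n$ variables for each pair of alternatives, and on a restricted domain these functions can be very irregular. One would like to symmetrize them. Averaging over all permutations of the voters gives only a lottery. Taking a majority over the permutations can create cycles: it turns a dictatorship into majority rule. We show that a topological median does preserve transitivity, provided that no voter controls a triple of alternatives.

\subsection{Our Contributions}

Our main result is Theorem \ref{thm:main}. If a symmetric, connected and indecomposable domain escapes Arrow's theorem robustly, then it has an anonymous SWF satisfying Arrow's axioms. If the escape is monotone, a quota rule works. Conversely, an anonymous SWF that tolerates two deviating voters is a robust escape. Up to this margin, the question is therefore decided by a quotient of the $2$-skeleton with at most $\binom m2(n+1)$ vertices, where the original has up to $\binom m2 2^n$. The margin cannot be reduced to zero (Remark \ref{rmk:margin}). Theorem \ref{thm:sym} gives a reduction for all symmetric domains, with no further hypothesis on the domain. Theorem \ref{thm:shares} gives an exact asymptotic dichotomy for open, connected, indecomposable sets of vote shares.

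We then make the criterion explicit when all voters, except for $k$ \emph{mavericks} of unknown identity, have rankings in a given indecomposable set $\Omega$. If some triple has no alternative that is never first or never last, two mavericks force a dictator. Otherwise $\Omega$ is called \emph{peak-pit}, and a quota rule tolerates a positive fraction of mavericks (Theorem \ref{thm:mav}). Thus Sen's value restriction \cite{Sen}, with its never-middle clause deleted, becomes necessary and sufficient. When $\Omega$ is also connected by adjacent swaps, we find the exact number of mavericks that it tolerates.

For strategy-proof social choice, Theorem \ref{thm:gs} is the counterpart of the main theorem. Theorem \ref{thm:tree} shows that a set of rankings with at least two top alternatives escapes robustly if and only if it is single-peaked on a tree whose vertices include all of its top alternatives.

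\subsection{Additional Related Work}

Fishburn and Kelly \cite{FK} study domains on which the \emph{impossibility} persists when profiles are added. We ask when the \emph{possibility} persists. Dasgupta and Maskin \cite{DM} compare the domains on which anonymous and neutral rules work. Here anonymity is a conclusion and neutrality is not assumed. Mavericks appear in \cite{FHH}, where the subject is computational complexity. Topological conditions for anonymous aggregation are given in \cite{CH,Fang}, under continuity-type axioms in place of independence.

Our local tool is Wilson's theorem \cite{Wilson}, in the form given by Mossel \cite{Mossel} and with Barber\`a's pivotal-voter proof \cite{Barbera}. Spreading a dictator from one triple to the others follows the local approach of \cite{KMS}. The median of Section \ref{sec:median} is a discrete form of a known construction: Aarnes's quasi-measures \cite{Aarnes}, or the median of a Reeb tree \cite{EP}. Its intersection property is the usual one for balanced separators of a graph. What is new here is the complex on which the median is taken and its use in place of the ultrafilters of \cite{KS,LRR}.

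Peak-pit sets were studied in \cite{DKK} as a source of large Condorcet domains. We use Li's theorem \cite{Li} that the maximal ones are connected; see also \cite{GP}. Our quota rules resemble those for median spaces \cite{NP}, with gaps between the quotas that absorb the mavericks. Single-peakedness on a tree is due to Demange \cite{Demange}. Earlier work derives it, or a weakening of it, from strategy-proofness together with richness conditions on the domain and further conditions on the rule \cite{CSS,CZ,BP}. Theorem \ref{thm:tree} uses robustness instead.

\section{Preliminaries}

\subsection{Preference Domains}

Let $X$ be a set of $m\ge3$ alternatives, let $N=\{1,\dots,n\}$ with $n\ge3$ be the set of voters, and let $W$ be the set of strict total orders on $X$, which we call \emph{rankings}. We write $xyz$ for the ranking of a triple with $x$ first and $z$ last. A \emph{domain} is a non-empty set $D\subseteq W^n$ of profiles $P=(P_1,\dots,P_n)$. Put
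\[
N_{xy}(P)=\{i\colon xP_iy\},\qquad t_{xy}(P)=|N_{xy}(P)|.
\]
For any map $\varphi\colon N\to N$, let $P\circ\varphi=(P_{\varphi(1)},\dots,P_{\varphi(n)})$.

For $J\subseteq N$, the \emph{box} $B(P,J)$ consists of all profiles that agree with $P$ outside $J$. A box with $|J|=1$ is a \emph{line}. We write $D^{+r}$ for the union of the boxes $B(P,J)$ with $P\in D$ and $|J|\le r$.

\begin{definition}
A domain $D$ is
\begin{itemize}
\item \emph{symmetric} if $P\circ\sigma\in D$ for every $P\in D$ and every permutation $\sigma$;
\item \emph{connected} if any two of its profiles are joined by a sequence in $D$ whose consecutive members differ in at most two voters;
\item \emph{indecomposable} if, for every non-empty $S\subsetneq X$, there are $x\in S$, $y\notin S$ and $P\in D$ with $t_{yx}(P)=n$.
\end{itemize}
\end{definition}

If the last condition fails for $S$, one can impose $S$ above its complement throughout $D$ without violating unanimity. The condition holds, for example, if $D$ contains the constant profiles of two opposite rankings.

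\subsection{Social Welfare Functions}

An SWF on a domain $E$ is a map $F\colon E\to W$. We call it \emph{Arrovian} if it satisfies
\begin{itemize}
\item \emph{unanimity}: $t_{xy}(P)=n$ implies $xF(P)y$; and
\item \emph{independence} (IIA): the social ranking of $x$ and $y$ depends only on $N_{xy}(P)$.
\end{itemize}
It is \emph{monotone} if $xF(P)y$ and $N_{xy}(P)\subseteq N_{xy}(P')$ imply $xF(P')y$. It is \emph{anonymous} if $F(P\circ\sigma)=F(P)$ for all permutations $\sigma$. It is \emph{dictatorial on} $D\subseteq E$ if some voter $i$ has $F(P)=P_i$ for all $P\in D$. A \emph{quota rule} is given by integers $1\le q_{xy}\le n$ with $q_{xy}+q_{yx}=n+1$, and ranks $x$ over $y$ when $t_{xy}(P)\ge q_{xy}$.

\begin{definition}
A domain $D$ \emph{escapes robustly} if some Arrovian SWF on $D^{+2}$ is not dictatorial on $D$.
\end{definition}

A pair of alternatives \emph{varies} on a box if its social ranking is not constant there. A triple is \emph{tame} on the box if at most one of its pairs varies. If $\{x,y,z\}$ is tame and $\{x,y\}$ varies, then transitivity puts $z$ above both $x$ and $y$ throughout the box, or below both throughout the box. We write $+R=R$, and $-R$ for the reverse of a ranking $R$. The following known lemma is proved in the appendix.

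\begin{lemma}[\cite{Wilson,Mossel}]\label{lem:wilson}
Let $F$ satisfy IIA on a box $B(P,J)$, and let $Y$ be a triple that is not tame on it. There are $i\in J$ and a sign $\varepsilon$ such that $F(Q)|_Y=\varepsilon Q_i|_Y$ for all $Q\in B(P,J)$.
\end{lemma}

\subsection{Tallies as a Simplicial Complex}

A \emph{tally} of a symmetric domain $D$ is a pair $(xy,t)$ with $t=t_{xy}(P)$ for some $P\in D$. We identify $(xy,t)$ with $(yx,n-t)$. The \emph{tally complex} $T_D$ has the tallies as vertices, and has a triangle
\[
\{(xy,t_{xy}(P)),\ (yz,t_{yz}(P)),\ (zx,t_{zx}(P))\}
\]
for each $P\in D$ and each triple. It arises from the complex $N_D$ of \cite{LRR} by keeping the triangles that involve three alternatives and forgetting the names of the voters.

An \emph{admissible orientation} of $T_D$ names a winner for each tally, so that $x$ wins $(xy,n)$ and no triangle is cyclic. A tournament without cyclic triangles is a ranking. Hence the admissible orientations are exactly the anonymous Arrovian SWFs on $D$. Such an SWF is monotone exactly when it is the restriction of a quota rule, since coalitions of different sizes can be nested by permuting the voters.

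\section{A Topological Substitute for Ultrafilters}\label{sec:median}

No ultrafilter on the symmetric group is invariant under translations. We construct an invariant family of sets that behaves enough like an ultrafilter on the partitions that we need.

\subsection{Relabelings of the Voters as a Simplicial Complex}

For a permutation $\sigma$ of $N$ and a three-element set $J\subseteq N$, the \emph{block} of $(\sigma,J)$ is the set of the $27$ maps $\varphi\colon N\to N$ that agree with $\sigma$ outside $J$ and satisfy $\varphi(J)\subseteq\sigma(J)$.

\begin{definition}
The vertex set $V$ of the complex $M_n$ is the union of all blocks. A non-empty set of vertices is a simplex if it lies in the block of some $(\sigma,J)$ and its members all agree at some element of $J$.
\end{definition}

For every permutation $\tau$, the map $\varphi\mapsto\tau\circ\varphi$ is an automorphism of $M_n$. The members of a simplex all agree with one permutation outside two voters. Therefore, for each profile $P$ and each simplex $s$,
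\begin{equation}\label{eq:box}
\{P\circ\varphi\colon\varphi\in s\}\subseteq B(P\circ\sigma,J')\quad\text{for some permutation $\sigma$ and some $|J'|=2$.}
\end{equation}

\begin{lemma}\label{lem:sc}
The complex $M_n$ is connected and simply connected.
\end{lemma}

The proof is in the appendix. It rests on two facts: each block is simply connected, and all relations among transpositions follow from those that involve only three voters.

\subsection{Central Sets}

A set of vertices is \emph{connected} if it induces a connected graph. A coloring of the vertices of a complex is \emph{thin} if every simplex carries at most two colors. Its \emph{regions} are the connected components of the color classes. Two regions are \emph{adjacent} if an edge joins them, in which case their colors differ.

\begin{lemma}\label{lem:tree}
For a thin coloring of a finite, connected, simply connected complex, the adjacency graph of the regions is a tree.
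\end{lemma}

\begin{proof}
The graph is connected. Let $C,C'$ be adjacent regions, and let $E$ be the set of edges between them. If a triangle has an edge in $E$, its third vertex has the color of $C$ or of $C'$, and so lies in that region. Hence every triangle has zero or two edges in $E$. By simple connectivity, every closed walk uses $E$ an even number of times. A cycle of regions through the edge $CC'$ would give a closed walk that uses $E$ once.
\end{proof}

We give $V$ total weight $1$, spreading $2/3$ uniformly over the permutations and $1/3$ uniformly over the other vertices.

\begin{definition}
A non-empty connected set $C\subseteq V$ is \emph{central} if every component of $V\setminus C$ has weight less than $1/2$. It is \emph{weakly central} if every such component has weight at most $1/2$. A subset of $V$ is \emph{large} if it contains a central set.
\end{definition}

These notions are invariant under $\varphi\mapsto\tau\circ\varphi$. The set of all permutations is central.

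\begin{lemma}\label{lem:central}
\leavevmode
\begin{enumerate}
\item Let $C,C'$ be disjoint weakly central sets, and let $H$ be the component of $V\setminus C$ containing $C'$. Then $H$ has weight $1/2$, and $V\setminus H$ is a component of $V\setminus C'$. Every edge from $H$ to $V\setminus H$ goes from $C'$ to $C$. In particular, a central set meets every weakly central set, and any two large sets intersect.
\item In a thin coloring of $M_n$, either some region is central, or there are two adjacent weakly central regions whose union is central.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The set $V\setminus H$ consists of $C$ and components attached to $C$, so it is connected. It avoids $C'$, so it lies in a component $H'$ of $V\setminus C'$. Both $H$ and $H'$ have weight at most $1/2$, and all vertices have positive weight. Hence both have weight $1/2$ and $H'=V\setminus H$. An edge leaving $H$ ends in $C$, and an edge leaving $H'$ ends in $C'$. Neither $C$ nor $C'$ is central.

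(2) By Lemmas \ref{lem:sc} and \ref{lem:tree}, the regions form a tree. The components of the complement of a region are the branches of the tree at that region. If no region is central, each region can choose an incident edge of the tree whose far side has weight at least $1/2$. A tree has fewer edges than nodes, so two regions choose the same edge. Both sides of this edge have weight $1/2$, and every other branch at its two ends is lighter.
\end{proof}

\section{A Characterization of Robust Escapes}

We first show that local power spreads into dictatorship. We then show that, in the absence of local power, central sets produce an anonymous SWF.

\subsection{Control over Triples}

Let $F$ be an Arrovian SWF on $D^{+2}$, and let $Z\subseteq X$ have at least three elements. Voter $i$ \emph{controls $Z$ at} $P\in D$, with sign $\varepsilon$, if $F(Q)|_Z=\varepsilon Q_i|_Z$ on the line $B(P,\{i\})$. By Lemma \ref{lem:wilson}, a triple that nobody controls at $P$ is tame on every box $B(P,J)$ with $|J|\le2$.

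We will use the following observation several times. Suppose that $P$ and $P'$ agree outside $\{j,l\}$, and let $Q$ be $P$ with $P_j$ replaced by $P'_j$. Then, for every voter $i$,
\begin{equation}\label{eq:overlap}
B(Q,\{i\})\subseteq B(P,\{i,j\})\cap B(P',\{i,l\}).
\end{equation}

\begin{lemma}\label{lem:control}
Suppose that $i$ controls $Z$ at $P\in D$.
\begin{enumerate}
\item If $P'\in D$ differs from $P$ in at most two voters, then $i$ controls $Z$ at $P'$, with the same sign.
\item If $D$ is connected and indecomposable, then $F$ is dictatorial on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that a box in $D^{+2}$ contains a line along which only $i$ changes and on which a triple follows $i$ with sign $\varepsilon$. The triple is not tame on the box. By Lemma \ref{lem:wilson}, it follows one voter throughout the box, and this must be $i$, with sign $\varepsilon$. Apply this to the two boxes in \eqref{eq:overlap} in turn, for every triple in $Z$.

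(2) By (1), control at one profile of $D$ implies control at all of them. Enlarge $Z$ to a maximal set that $i$ controls with sign $\varepsilon$, and let $w\notin Z$ and $x\in Z$.

Suppose that $\{x,w\}$ varies on some box $B(P',\{i,j\})$ with $P'\in D$. For every $y\in Z\setminus\{x\}$, the pair $\{x,y\}$ also varies there. By Lemma \ref{lem:wilson}, the triple $\{x,y,w\}$ follows one voter on this box, necessarily $i$ with sign $\varepsilon$. Then $i$ controls $Z\cup\{w\}$, against maximality.

So $\{x,w\}$ is constant on each of these boxes. By \eqref{eq:overlap} and connectedness, it has the same social ranking on all of them. Since $i$ can order $Z$ at will, $w$ is always above all of $Z$ or always below all of $Z$. If some alternatives are above $Z$, they form a set that is socially above its complement throughout $D$. This contradicts unanimity and indecomposability. The same argument excludes alternatives below $Z$. Thus $Z=X$. Some profile of $D$ has a unanimous pair, so $\varepsilon=+$.
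\end{proof}

\subsection{Proving the Characterization through Central Sets}

\begin{theorem}\label{thm:sym}
Let $D$ be any symmetric domain, and let $F$ be an Arrovian SWF on $D^{+2}$. There is an Arrovian SWF $\bar F$ on $D$ with the following properties.
\begin{enumerate}
\item On the profiles with a given tally $(xy,t)$, the social ranking of $x$ and $y$ is constant, or copies one voter, or reverses one voter.
\item If $\bar F$ is dictatorial on $D$, then so is $F$.
\item If no voter controls a triple at any profile of $D$ under $F$, then $\bar F$ is anonymous. If, in addition, $F$ is monotone, then $\bar F$ is a quota rule.
\end{enumerate}
\end{theorem}

\begin{proof}
For $P\in D$, all profiles $P\circ\varphi$ with $\varphi\in V$ lie in $D^{+2}$, by \eqref{eq:box}. Put
\[
U_{xy}(P)=\{\varphi\in V\colon x\,F(P\circ\varphi)\,y\}.
\]
The sets $U_{xy}(P)$ and $U_{yx}(P)$ are complementary, so at most one of them is large. The \emph{median winner} of the pair is $x$ if $U_{xy}(P)$ is large and $y$ if $U_{yx}(P)$ is large. If neither is large, it is whichever comes first in a fixed ordering of $X$. By IIA, $U_{xy}(P)$ depends only on $N_{xy}(P)$. Moreover, $U_{xy}(P\circ\tau)=\tau^{-1}\circ U_{xy}(P)$ for every permutation $\tau$. Hence the median winner depends only on the tally.

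Call a tally $(xy,t)$ \emph{controlled} if some voter $i$ controls a triple containing $x$ and $y$ at some $P\in D$ with $t_{xy}(P)=t$. By Lemma \ref{lem:control}(1), $i$ then controls this triple at every $P\circ\sigma$, with the same sign. By IIA, the pair $\{x,y\}$ follows $i$, with that sign, on the line $B(Q,\{i\})$ for every $Q\in D$ with this tally.

Let $\bar F$ agree with $F$ on the controlled tallies and choose the median winner on the others. It satisfies IIA and property (1). It satisfies unanimity because $t_{xy}(P)=n$ gives $U_{xy}(P)=V$. We check that $\bar F(P)$ is transitive on each triple $Y=\{x,y,z\}$.

\emph{Case 1: some voter controls $Y$ at $P$.} All three tallies are controlled, so $\bar F(P)|_Y=F(P)|_Y$.

In the other two cases nobody controls $Y$ at $P$, and hence nobody controls it at any $P\circ\sigma$. So $Y$ is tame on every box $B(P\circ\sigma,J)$ with $|J|\le2$.

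\emph{Case 2: none of the three tallies is controlled.} Color $\varphi\in V$ by $F(P\circ\varphi)|_Y$. By \eqref{eq:box} the coloring is thin, and the colors of adjacent regions differ on just one pair. Apply Lemma \ref{lem:central}(2). If a region is central, its color determines all three median winners, and $\bar F(P)|_Y$ is that color. Otherwise two adjacent regions have a central union. Their colors agree on two pairs, and $\bar F(P)$ agrees with them there. Whichever way the third pair is decided, $\bar F(P)|_Y$ is one of the two colors.

\emph{Case 3: some tally, say that of $xy$, is controlled, by voter $i$.} The pair $\{x,y\}$ varies on every box $B(P\circ\sigma,\{i,j\})$. So on each of these boxes $z$ is above both $x$ and $y$, or below both. By \eqref{eq:overlap}, its position is the same for all $\sigma$; say it is above. Then $U_{zx}(P)$ and $U_{zy}(P)$ contain all permutations and are large. Both $F(P)$ and the median put $z$ above $x$ and $y$. Hence so does $\bar F(P)$, which is therefore transitive on $Y$.

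For (2), a dictatorship is not constant on a tally with $0<t<n$. So if $\bar F$ is dictatorial, all such tallies are controlled, and $\bar F=F$ on $D$.

For (3), no tally is controlled, so $\bar F$ depends only on the tallies. If $F$ is monotone and $N_{xy}(P)\subseteq N_{xy}(P')$, then $U_{xy}(P)\subseteq U_{xy}(P')$ and $U_{yx}(P')\subseteq U_{yx}(P)$. So if $x$ is the median winner at $P$, it is also the median winner at $P'$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $D$ be symmetric, connected and indecomposable. Each of the following statements implies the next.
\begin{enumerate}
\item $T_{D^{+2}}$ has an admissible orientation.
\item $D$ escapes robustly.
\item $T_D$ has an admissible orientation, that is, $D$ has an anonymous Arrovian SWF.
\end{enumerate}
If the SWF in (2) is monotone, then some quota rule is transitive on $D$.
\end{theorem}

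\begin{proof}
Since $n\ge3$, a connected domain of constant profiles has only one element, and so it is not indecomposable. Thus $D$ contains a non-constant profile, and an anonymous SWF cannot be dictatorial on $D$. This shows that (1) implies (2). If $F$ witnesses (2), then by Lemma \ref{lem:control}(2) no voter controls a triple at any profile of $D$. Apply Theorem \ref{thm:sym}(3).
\end{proof}

The hypotheses pass from $D$ to every $D^{+r}$. So if some Arrovian SWF that is not dictatorial on $D$ tolerates $r+2$ deviating voters, an anonymous one tolerates $r$.

\begin{remark}\label{rmk:margin}
Some margin is necessary. Let $n\ge4$ be even, and let $D$ consist of the profiles with at most two distinct rankings; these are the polarized profiles of \cite{LRR}. This domain satisfies the three hypotheses. Choosing the ranking of the larger group, with voter $1$ breaking ties, is Arrovian and non-dictatorial on $D$. Suppose that $D$ had an anonymous Arrovian SWF. At an even split between two opposite rankings, it would rank some triple as $abc$. At an even split between $cab$ and $bca$, it would still rank $a$ over $b$ and $b$ over $c$, while unanimity puts $c$ over $a$.
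\end{remark}

\subsection{Domains Defined by Vote Shares}

Let $\Delta$ be the simplex of probability distributions on $W$. For $p\in\Delta$, let $p_{xy}$ be the probability that $x$ is ranked over $y$. For $K\subseteq\Delta$, let $D_n(K)$ be the set of $n$-voter profiles whose empirical distribution lies in $K$. We call $K$ \emph{indecomposable} if, for every non-empty $S\subsetneq X$, there are $x\in S$, $y\notin S$ and $p\in K$ with $p_{yx}=1$.

A \emph{share rule} consists of sets $G_{xy}\subseteq[0,1]\cap\mathbb Q$ of winning shares such that $1\in G_{xy}$, and $s\in G_{xy}$ if and only if $1-s\notin G_{yx}$. It is a \emph{threshold rule} if every $G_{xy}$ is upward closed. It \emph{works on} $K$ if there are no rational $p\in K$ and $x,y,z$ with $p_{xy}\in G_{xy}$, $p_{yz}\in G_{yz}$ and $p_{zx}\in G_{zx}$. Such a rule gives an anonymous Arrovian SWF on $D_n(K)$ for all $n$ at once.

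\begin{theorem}\label{thm:shares}
Let $K\subseteq\Delta$ be relatively open, connected and indecomposable. Exactly one of the following holds.
\begin{enumerate}
\item Some share rule works on $K$.
\item For every compact $L\subseteq K$ and all sufficiently large $n$, every Arrovian SWF on $D_n(K)$ is dictatorial on $D_n(L)$.
\end{enumerate}
The same is true with threshold rules in (1) and monotone Arrovian SWFs in (2).
\end{theorem}

The proof, given in the appendix, combines Theorem \ref{thm:sym} with compactness.

\section{Common Domains with Mavericks}\label{sec:mav}

For a non-empty set $\Omega\subseteq W$, let $\Omega_k=(\Omega^n)^{+k}$. This is the domain in which at most $k$ voters, the mavericks, have rankings outside $\Omega$. We call $\Omega$ \emph{indecomposable} if $\Omega^n$ is. We say that $\Omega$ \emph{tolerates $k$ mavericks} if some Arrovian SWF on $\Omega_k$ is not dictatorial on $\Omega^n$.

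\subsection{Peak-Pit Sets and Their Arrows}

The set $\Omega$ is \emph{peak-pit} if, in every triple, some alternative is never first or some alternative is never last. Arrange the rankings of a triple in the hexagon
\[
xyz,\ yxz,\ yzx,\ zyx,\ zxy,\ xzy.
\]
The condition says that the restriction of $\Omega$ misses two adjacent vertices. We call $\Omega$ \emph{swap-connected} if any two of its rankings are joined within $\Omega$ by swaps of adjacent alternatives. For completeness, the appendix includes a short proof of the next result.

\begin{lemma}[Li \cite{Li}]\label{lem:li}
Every inclusion-maximal peak-pit set is swap-connected.
\end{lemma}

A pair is \emph{contested} if $\Omega$ ranks it in both ways. Whenever the ranking $abc$ of a triple never occurs in $\Omega$, and both $\{a,b\}$ and $\{b,c\}$ are contested, we draw two \emph{arrows} between ordered pairs:
\[
ab\to cb,\qquad bc\to ba.
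\]
If $e\to e'$, every ranking in $\Omega$ that contains $e$ contains $e'$. Also $\bar e'\to\bar e$, where the bar reverses a pair.

If $\Omega$ is swap-connected, there is no directed cycle. Indeed, the pairs on a cycle would belong to exactly the same rankings of $\Omega$, whereas some swap reverses one of them alone. In this case, let $\ell(\Omega)$ be the number of arrows in a longest directed path. No path contains both $e$ and $\bar e$, so $\ell(\Omega)\le\binom m2-1$.

\subsection{The Number of Mavericks That Can Be Tolerated}

Given an Arrovian SWF on $\Omega_k$ and a contested pair $xy$, a coalition $G$ \emph{wins} $xy$ if society ranks $x$ over $y$ when $N_{xy}(P)=G$. Every coalition occurs in this way in $\Omega^n$. By unanimity, $N$ wins and $\varnothing$ does not.

\begin{lemma}\label{lem:pivot}
Let $\Omega$ be indecomposable, let $k\ge2$, and let $F$ be an Arrovian SWF on $\Omega_k$ that is not dictatorial on $\Omega^n$. Let $G$ be a smallest coalition that wins the contested pair $xy$, and let $v\in G$. Let $\mathcal Q$ be the set of profiles $Q$ with $N_{xy}(Q)=G$ and with at most $k-1$ mavericks other than $v$. Then each $z\notin\{x,y\}$ is socially above both $x$ and $y$ throughout $\mathcal Q$, or below both throughout $\mathcal Q$.
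\end{lemma}

\begin{proof}
The domain $D=\Omega_{k-2}$ is connected and indecomposable, and $D^{+2}=\Omega_k$. By Lemma \ref{lem:control}(2), every triple is tame on every box $B(P,J)$ with $P\in D$ and $|J|\le2$.

Let $Q\in\mathcal Q$, and let $j$ be such that $Q$ has at most $k-2$ mavericks outside $\{v,j\}$. Then $B(Q,\{v,j\})$ is such a box. The pair $\{x,y\}$ varies on it, because $G\setminus\{v\}$ does not win. Hence $z$ is above both on the whole box, or below both.

Any two members of $\mathcal Q$ are joined through boxes of this kind. First replace the mavericks, one at a time, by members of $\Omega$ who rank $\{x,y\}$ in the same way. Then change the voters one at a time within $\Omega$.
\end{proof}

\begin{theorem}\label{thm:mav}
Let $\Omega$ be indecomposable, and let $n>k\ge2$.
\begin{enumerate}
\item If $\Omega$ is not peak-pit, it does not tolerate $k$ mavericks.
\item If $\Omega$ is peak-pit and swap-connected, it tolerates $k$ mavericks if and only if $n>\ell(\Omega)\,k$.
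\item If $\Omega$ is peak-pit, it tolerates $k$ mavericks whenever $n>\bigl(\binom m2-1\bigr)k$.
\end{enumerate}
In (2) and (3), the SWF can be taken to be a quota rule.
\end{theorem}

\begin{proof}
(1) For some triple, the missing vertices of the hexagon are pairwise non-adjacent. They therefore lie among three alternate vertices or among two opposite ones. After renaming, the restriction of $\Omega$ contains $\{xyz,yzx,zxy\}$ or $\{xyz,yxz,zxy,zyx\}$. In either case, two of these rankings disagree on $\{x,y\}$ and put $y$ over $z$, and two of them disagree on $\{x,y\}$ and put $z$ over $x$. So $\mathcal Q$ contains a profile where $y$ is unanimously over $z$, and one where $z$ is unanimously over $x$. This contradicts Lemma \ref{lem:pivot}.

(2) \emph{Necessity.} Let $w(e)\in\{1,\dots,n\}$ be the size of a smallest coalition that wins $e$. It suffices to show that $e\to e'$ implies $w(e')\le w(e)-k$. Write $e=xy$, and take $G,v,\mathcal Q$ as in Lemma \ref{lem:pivot}. Choose $T$ with $v\in T\subseteq G$ and $|T|=\min(k,|G|)$.

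Suppose first that $e'=xz$, so that $zxy$ never occurs. Two rankings of $\Omega$ differ only by a swap of $x$ and $y$, and they must restrict to $xyz$ and $yxz$. By unanimity and Lemma \ref{lem:pivot}, $z$ is below $x$ and $y$ throughout $\mathcal Q$. Consider a profile in which
\begin{itemize}
\item the voters in $T$ rank the triple as $zxy$;
\item the voters in $G\setminus T$ have a ranking in $\Omega$ with $x$ over $y$, hence $x$ over $z$;
\item the other voters have a ranking in $\Omega$ with $z$ over $x$, hence $y$ over $x$.
\end{itemize}
It lies in $\mathcal Q$, so $G\setminus T$ wins $xz$. Then $G\setminus T\ne\varnothing$, so $|T|=k$ and $w(xz)\le w(xy)-k$.

Suppose instead that $e'=zy$, so that $xyz$ never occurs. Now the swap is between $zxy$ and $zyx$, and $z$ is above $x$ and $y$ throughout $\mathcal Q$. Let $T$ rank the triple as $xyz$. Give $G\setminus T$ a ranking in $\Omega$ with $x$ over $y$, and give the others one with $y$ over $z$. Then $G\setminus T$ wins $zy$, and we conclude as before.

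\emph{Sufficiency.} For a contested pair $e$, let $d(e)$ be the length of a longest path starting at $e$, and put
\[
q^*_e=\frac{n+1}{2}+\frac k2\bigl(d(e)-d(\bar e)\bigr).
\]
Then $q^*_e+q^*_{\bar e}=n+1$, and $1\le q^*_e\le n$ because $n>\ell(\Omega)k$. Also $e\to e'$ implies $q^*_e\ge q^*_{e'}+k$. Fix $R_0\in\Omega$, and obtain $q_e$ by rounding $q^*_e$ down if $e\in R_0$ and up otherwise. All three properties survive, because no arrow leads from a pair in $R_0$ to a pair outside it. If all of $\Omega$ ranks $x$ over $y$, put $q_{xy}=1$ and $q_{yx}=n$. Since $n>k$, such a pair is always decided for $x$.

If $e\to e'$, then $t_{e'}\ge t_e-k$ on $\Omega_k$. So society adopts $e'$ whenever it adopts $e$. Suppose that it adopts $xy$, $yz$ and $zx$. Each of these pairs then occurs in some ranking of $\Omega$, so at most one of them is uncontested. If one is, rotate the names so that it is $yz$; then $zxy$ never occurs. If none is, the peak-pit condition excludes one of $xyz,yzx,zxy$, and we rotate so that it is $zxy$. In both cases $xy\to xz$, so society adopts $xz$, a contradiction. The quota rule is thus transitive. It is not dictatorial on $\Omega^n$, since $|\Omega|\ge2$.

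(3) Extend $\Omega$ to a maximal peak-pit set, apply Lemma \ref{lem:li} and part (2), and restrict the resulting quota rule.
\end{proof}

\begin{corollary}
Let $k\ge2$. The set of all rankings that are single-peaked on a given axis tolerates $k$ mavericks if and only if $n>(2m-4)k$.
\end{corollary}

\begin{proof}
If $n\le k$, this is Arrow's theorem. Otherwise Theorem \ref{thm:mav}(2) applies. Number the alternatives along the axis. For $a<b<c$, the missing rankings are $acb$ and $cab$. The arrows are therefore $ab\to ac\to bc$ and $cb\to ca\to ba$. Along a path, the sum of the two entries is strictly monotone and stays between $3$ and $2m-1$. The path $(1,2)\to\dots\to(1,m)\to(2,m)\to\dots\to(m-1,m)$ attains the length $2m-4$.
\end{proof}

\begin{remark}
One maverick is not enough in Theorem \ref{thm:mav}(1). For $\Omega=\{xyz,yzx,zxy\}$, we have $t_{xy}+t_{yz}+t_{zx}\in\{2n-1,2n\}$ on $\Omega_1$. So the quotas $q_{xy}=q_{yz}=n$ and $q_{zx}=1$ are never all met and never all missed.
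\end{remark}

\section{Robust Escapes from the Gibbard--Satterthwaite Theorem}

A \emph{social choice function} (SCF) on a domain $E$ is a map $f\colon E\to X$. It is \emph{strategy-proof} if, whenever $P,P'\in E$ differ only in voter $i$, the ranking $P_i$ does not put $f(P')$ strictly over $f(P)$. It is \emph{unanimous} if it chooses any alternative that all voters rank first. It is \emph{dictatorial on} $D$ if it chooses the top alternative of a fixed voter throughout $D$. We use the Gibbard--Satterthwaite theorem \cite{Gibbard,Satterthwaite} in the following form: a strategy-proof SCF with at least three outcomes on a box chooses a fixed voter's favorite among those outcomes. Both theorems of this section are proved in the appendix.

\begin{theorem}\label{thm:gs}
Let $D$ be symmetric and connected, and let $f$ be strategy-proof on $D^{+2}$. At least one of the following holds.
\begin{enumerate}
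\item There are a voter $i$ and a set $Z\subseteq X$ with $|Z|\ge3$ such that $f$ chooses $i$'s favorite in $Z$ throughout $D$.
\item There is an anonymous strategy-proof SCF $\bar f$ on $D$ such that each $\bar f(P)$ equals $f(P\circ\sigma)$ for some permutation $\sigma$.
\end{enumerate}
\end{theorem}

In case (2), $\bar f$ inherits unanimity or Pareto efficiency if $f$ has it.

A set of rankings is \emph{single-peaked on a tree} with vertex set $Y\subseteq X$ if each of them declines along every path that starts at its favorite element of $Y$.

\begin{theorem}\label{thm:tree}
Let $\Omega\subseteq W$ have at least two distinct top alternatives. The following are equivalent.
\begin{enumerate}
\item For some $n\ge3$, some unanimous strategy-proof SCF on $\Omega_2$ is not dictatorial on $\Omega^n$.
\item $\Omega$ is single-peaked on a tree whose vertex set contains all top alternatives of $\Omega$.
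\item For every $k\ge0$ and every $n\ge2m(k+1)$, there is an anonymous, unanimous, strategy-proof SCF on $\Omega_k$.
\end{enumerate}
\end{theorem}

The tree in (2) is a subtree of the tree of regions from Lemma \ref{lem:tree}.

\section{Conclusions}

On symmetric, connected, indecomposable domains, treating voters unequally without making one of them a dictator gains at most two deviating voters over counting votes. For indecomposable sets of admissible rankings, robust escape in large electorates is decided triple by triple, by the peak-pit condition.

We do not characterize arbitrary domains: non-symmetric domains and non-robust escapes lie outside our characterizations. We also do not know whether $D^{+2}$ can be replaced by $D^{+1}$ in Theorem \ref{thm:main}. Two further questions are the exact tolerance of peak-pit sets that are not swap-connected, and the extension to individual indifferences.

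\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:wilson}}

\begin{proof}
Encode a ranking of $Y=\{x,y,z\}$ by three bits, for $xy$, $yz$ and $zx$. The rankings are exactly the non-constant triples of bits. By IIA, the social bits are functions $f(a),g(b),h(c)$ of the corresponding vectors $a,b,c\in\{0,1\}^J$ of individual bits.

Suppose that flipping $a_i$ changes $f$ at $a$, and that flipping $b_j$ changes $g$ at $b$, with $i\ne j$. Put $c_i=1-b_i$, and $c_l=1-a_l$ for $l\ne i$. Then $(a,b,c)$ is a profile, and it remains one if $a_i$, $b_j$ or both are flipped. Suitable flips make the three social bits equal, which is impossible. The same holds for any two of the three functions.

Since $Y$ is not tame, we may assume that $f$ and $g$ are non-constant. Then all three functions depend on a single voter $i$. Write $f=a_i\oplus\alpha$ and $g=b_i\oplus\beta$. If $\alpha\ne\beta$, the inputs $(0,1,0)$ and $(1,0,0)$ give $f=g=\alpha$ and $f=g=1-\alpha$, so one of them gives a cycle. Hence $\alpha=\beta$. The inputs $(1,1,0)$ and $(0,0,1)$ now force $h=c_i\oplus\alpha$.
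\end{proof}

\subsection{Proof of Lemma \ref{lem:sc}}

\begin{proof}
The subcomplex contributed by a block is the union of nine simplices $\{\varphi\colon\varphi(j)=u\}$, with $j\in J$ and $u\in\sigma(J)$. A family of them intersects exactly when its indices $j$ are distinct, and the intersection is then a simplex. By the nerve theorem, the subcomplex is homotopy equivalent to the join of three three-point sets. So it is connected and simply connected. Its six permutations are connected by the edges from $\sigma$ to $\sigma\circ(jl)$ with $j,l\in J$. It follows that $M_n$ is connected.

For each vertex $\varphi$ we choose a permutation $\pi(\varphi)$ that is equal or adjacent to $\varphi$ in every block containing $\varphi$.
\begin{itemize}
\item If $\varphi$ is a permutation, take $\varphi$ itself.
\item If $\varphi$ has a fiber $\{j,l\}$ and misses the value $u$, every block containing it has $j,l\in J$ and $u\in\sigma(J)$. Change $\varphi(j)$ to $u$.
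\item If $\varphi$ has a fiber of size three, it lies in only one block. Take any permutation in that block.
\end{itemize}
Within its block, an edge $\varphi\psi$ is homotopic to a path that goes from $\varphi$ to $\pi(\varphi)$, then by transpositions to $\pi(\psi)$, and then to $\psi$. So every loop is homotopic to a loop in the Cayley graph of the symmetric group, generated by all transpositions.

A relation among the transpositions of a three-element set traces a loop inside a block, and this loop is null-homotopic. It remains to see that these relations present the symmetric group. Write $s_{jl}$ for the formal generators. The relations express each generator through the $s_{j,j+1}$, and they include the involution and braid relations. For distinct $a,b,c,d$, they also give
\[
s_{ab}\,s_{cd}\,s_{ab}=s_{ab}\,(s_{ac}s_{ad}s_{ac})\,s_{ab}=s_{bc}s_{bd}s_{bc}=s_{cd}.
\]
So all the Coxeter relations follow.
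\end{proof}

\subsection{Proof of Theorem \ref{thm:shares}}

\begin{proof}
Statement (1) excludes (2). Indeed, if $L$ has non-empty interior, then $D_n(L)$ contains non-constant profiles for large $n$, so an anonymous SWF is not dictatorial on it.

Suppose that (1) fails. The share rules form a closed subset of a product of two-point spaces, and working at a given rational point is a closed condition. By compactness, there is a finite set $S\subseteq K$ of rational points on which no share rule works. Let $d$ be a common denominator for $S$.

Let $n$ be large, and let $F$ be an Arrovian SWF on $D_n(K)$. Write $n=n'+s$, where $d$ divides $n'$ and $0\le s<d$. The symmetric domain $E=D_{n'}(S)$ has no anonymous Arrovian SWF, since one would extend to a share rule working on $S$. For an $n'$-voter profile $P$, let $\hat P$ be obtained by adding $s$ copies of $P_1$. As $K$ is open and $n$ is large, $D_n(K)$ contains every box $B(\hat P,J)$ with $P\in E$ and $|J|\le d+1$. So $F'(P)=F(\hat P)$ defines an Arrovian SWF on $E^{+2}$.

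By Theorem \ref{thm:sym}(3), some voter controls a triple $Y$ at some $P\in E$ under $F'$. Under $F$, the triple $Y$ is then not tame on a box $B(\hat P,J)$ with $|J|\le d$. By Lemma \ref{lem:wilson}, some voter controls $Y$ at $\hat P$.

We now spread this control to $D_n(L)$. Choose a compact connected set $L'\subseteq K$ containing $L$, $S$ and finitely many points that witness indecomposability. To obtain it, cover these sets by finitely many compact convex subsets of $K$ and join them by paths. Use the $\ell^1$ distance on $\Delta$, and choose $\delta>0$ so that the $2\delta$-neighborhood of $L'$ lies in $K$. Neither choice depends on $n$ or $F$.

Each point of $\Delta$ is within $O(1/n)$ of an empirical distribution with no larger support. Two profiles with distributions $p$ and $p'$ are joined by single-voter changes and transpositions that stay within $\|p-p'\|$ of $p$. Any two points of $L'$ are joined by a chain in $L'$ with steps shorter than $\delta/4$. So, for large $n$, all profiles within $\delta/8$ of $L'$ lie in one connected component $D$ of the set of profiles within $\delta$ of $L'$. This $D$ is indecomposable, contains $\hat P$ and $D_n(L)$, and satisfies $D^{+2}\subseteq D_n(K)$. Lemma \ref{lem:control}(2) now gives (2).

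The monotone version has the same proof. Threshold rules also form a closed set, $F'$ is monotone if $F$ is, and a quota rule on $E$ extends to a threshold rule.
\end{proof}

\subsection{Proof of Lemma \ref{lem:li}}

\begin{proof}
Let $\Omega$ be a maximal peak-pit set. The majority relation of three of its members is a ranking \cite{Sen}. Since any two majorities intersect, it obeys every never-first and never-last condition that $\Omega$ obeys. By maximality, it belongs to $\Omega$.

Suppose that $\Omega$ is not swap-connected. Choose $R,R'$ in different components so that the set $A$ of pairs on which they disagree is as small as possible. Then $|A|\ge2$. No third member of $\Omega$ agrees with them outside $A$, because it would be closer to each. So, for every $R''\in\Omega$, the majority of $R,R',R''$ is $R$ or $R'$. That is, $R''$ agrees with $R$ on all of $A$ or with $R'$ on all of $A$.

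Let $Q$ arise from $R$ by swapping two adjacent alternatives that form a pair in $A$. Then $Q\notin\Omega$. Consider a triple $Y$ on which $Q$ differs from both $R$ and $R'$; it contains two or three pairs of $A$. With two, $R|_Y$ and $R'|_Y$ are the neighbors of $Q|_Y$ in the hexagon, so $Q|_Y$ is not one of two adjacent missing vertices. With three, $\Omega$ restricts to just two opposite vertices, and adding $Q|_Y$ leaves two adjacent vertices missing. Hence $\Omega\cup\{Q\}$ is peak-pit, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gs}}

\begin{proof}
Suppose that $f$ has at least three outcomes on a box $B(P,J)$ with $P\in D$ and $|J|\le2$. Then some voter $i$ picks from a set $Z$ with $|Z|\ge3$ on the line $B(P,\{i\})$. By the Gibbard--Satterthwaite theorem, $i$ picks from the same $Z$ on any box in $D^{+2}$ that contains such a line. Now \eqref{eq:overlap} and connectedness give (1).

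Otherwise, by \eqref{eq:box}, the coloring $\varphi\mapsto f(P\circ\varphi)$ is thin for each $P\in D$. Let $T(P)$ be the set of colors of its weakly central regions. By Lemma \ref{lem:central}, either there is exactly one such region and it is central, or there are exactly two and they are adjacent. Let $\bar f(P)$ be the first element of $T(P)$ in a fixed ordering of $X$. Invariance of weak centrality makes $\bar f$ anonymous. Every weakly central set meets the central set of permutations, so $\bar f(P)=f(P\circ\sigma)$ for some $\sigma$.

Let $P,P'\in D$ differ only in voter $i$. We claim that $P_i$ ranks $f(P\circ\varphi)$ at least as high as $f(P'\circ\varphi)$, for every $\varphi\in V$. To see this, change the voters in $\varphi^{-1}(i)$ from $P_i$ to $P'_i$ one at a time and use strategy-proofness. Intermediate profiles occur only if this fiber has at least two elements. In that case the fiber lies in the set $J$ of a block, and some voter in it still has the ranking $P_i$. So each intermediate profile differs from some $P\circ\sigma$ in at most two voters and belongs to $D^{+2}$.

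Suppose that $P_i$ puts $a'=\bar f(P')$ strictly over $a=\bar f(P)$. Let $C$ and $C'$ be the weakly central regions of colors $a$ and $a'$ in the colorings for $P$ and $P'$. By the claim they are disjoint. Take $H$ from Lemma \ref{lem:central}(1). Neither region is central, so $T(P)=\{a,b\}$ and $T(P')=\{a',b'\}$ with $b\ne a$ and $b'\ne a'$. The complement of a non-empty set has at most one component of weight $1/2$. Hence Lemma \ref{lem:central}(1), applied to the two weakly central regions of either coloring, gives the same partition $\{H,V\setminus H\}$. So every edge across this partition carries the colors $a,b$ for $P$ and the colors $a',b'$ for $P'$.

The permutations have weight $2/3$, so some $\sigma$ and $\sigma\circ(jl)$ lie on different sides. The vertex obtained from $\sigma$ by changing its value at $j$ to $\sigma(l)$ differs from each of them at one voter. Thus some crossing edge joins a permutation $\pi$ to a map $\varphi$ that differs from it at a single voter $u$. The profiles $P\circ\pi$, $P\circ\varphi$, $P'\circ\pi$ and $P'\circ\varphi$ all lie in $B(P\circ\pi,\{u,\pi^{-1}(i)\})$, where $f$ has at most two outcomes. Hence $T(P)=T(P')$ and $a=a'$, a contradiction.
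\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}

\begin{proof}
$(1)\Rightarrow(2)$. Let $f$ be as in (1). Suppose that it has three outcomes on a box $B(P,J)$ with $P\in\Omega^n$ and $|J|\le2$. As in the previous proof, one voter then picks from a fixed set $Z$ throughout $\Omega^n$. By unanimity $Z$ contains all top alternatives, so $f$ is dictatorial on $\Omega^n$. Hence there is no such box.

Consider the complex on $\Omega^n$ whose simplices are the sets of profiles that agree outside some two voters. It is connected and simply connected. Indeed, every edge is homotopic to at most two single-voter changes, consecutive changes by different voters can be interchanged, and consecutive changes by one voter can be merged. The coloring by $f$ is thin, so its regions form a tree by Lemma \ref{lem:tree}.

For $R\in\Omega$, let $\rho(R)$ be the region of $(R,\dots,R)$. Its color is the top of $R$. Let $C,C'$ be adjacent regions, with $C$ nearer to $\rho(R)$. Start in $C'$ and change the voters to $R$ one at a time. Some step passes from $C'$ to $C$. By strategy-proofness, $R$ prefers the color of $C$ to that of $C'$. So the colors strictly decline for $R$ along every path from $\rho(R)$.

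Take the subtree spanned by the regions $\rho(R)$. Any two of its nodes lie on a path that starts at a leaf, and each leaf is some $\rho(R)$. So its nodes have distinct colors. Identifying each node with its color gives the required tree.

$(2)\Rightarrow(3)$. Root the tree, and let $h\le m-1$ be its height. For a vertex $a$ with parent $b$, put
\[
q_{ab}=n-(k+1)\bigl(h-\operatorname{depth}(a)\bigr),\qquad q_{ba}=n+1-q_{ab}.
\]
These numbers lie between $1$ and $n$. For every path $a,b,c$ we have $q_{ab}-q_{bc}\ge k+1$. Equality holds if $a$ or $c$ is the parent of $b$. If both are children of $b$, the difference is at least $n-1-2(k+1)(h-1)\ge k+1$.

Given a profile, direct the edge $ab$ toward $a$ when $t_{ab}\ge q_{ab}$. On a path $a,b,c$, every ranking in $\Omega$ with $a$ over $b$ has $b$ over $c$. So $t_{bc}\ge t_{ab}-k$ on $\Omega_k$, and
\begin{equation}\label{eq:gap}
t_{ab}\ge q_{ab}\quad\Longrightarrow\quad t_{bc}\ge q_{bc}+1.
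\end{equation}
Each vertex therefore has at most one outgoing edge. Hence there is a unique sink, and all edges point toward it. Let $f$ choose the sink. This SCF is anonymous. It is unanimous because $n>k$, so that a common top alternative is a vertex of the tree.

Suppose that one voter changes her report and moves the sink away from $a$. If the path to the new sink began with $a,b,c$, then by \eqref{eq:gap} the edge $bc$ would still point toward $b$, which is impossible. So the new sink is a neighbor $b$ of $a$, and $t_{ab}$ has decreased. The voter's original ranking thus has $a$ over $b$, and $f$ is strategy-proof.

$(3)\Rightarrow(1)$. Take $k=2$. Since $\Omega$ has two distinct top alternatives, an anonymous SCF is not dictatorial on $\Omega^n$.
\end{proof}

\end{document}
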